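# How Many Simplices Does Simplex Path Clustering Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest angle path distance (LAPD) of Chen, Little, and Narayan separates intersecting $d$-dimensional manifolds using paths of $d$-simplices. Each simplex joins a data point to $d$ of its $B$ nearest neighbors beyond a radius $e$. The method runs in quasi-linear time when $B$ is bounded, and its guarantees assume that the simplex graph is connected. We prove that for noisy data with $d\ge3$ these two requirements are incompatible, and we find the order of $B$ that is needed. Let $B_*=(ne^d)^{(d-1)/(2d)}$. Below a constant multiple of $B_*$, every component of the graph covers $o(\sqrt n)$ of the $n$ data points. Above a constant multiple of $B_*$ there is a giant component. On closed manifolds, the within manifold LAPD drops from infinity to the order of the relative noise level at $B\asymp B_*(\log n)^{1/(2d)}$. At a fixed noise level, the two transitions require order $n^{(d+1)/2}$ and $n^{(d+1)/2}\sqrt{\log n}$ simplices. For $d=2$, logarithmically many neighbors suffice. We also show that a landmark construction connects each manifold with $O(n)$ simplices.

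**Keywords:** multi-manifold clustering, path distances, random simplicial complexes, percolation

## 1. Introduction

Graph-based clustering is affordable on large data sets because each point needs only a few neighbors. This becomes delicate when the nodes of the graph are simplices. Two simplices are adjacent only if they have a whole face in common, and neighborhoods chosen separately by different points may almost never produce one. This article quantifies that effect in multi-manifold clustering (MMC), where one must sort samples from a union of intersecting manifolds by their manifold of origin.

Several geometric methods for MMC come with guarantees. Arias-Castro et al. (2017) compare local covariance matrices. García Trillos et al. (2023) use annular graphs with angle constraints, and Chen and Li (2026) improve the spectral convergence rates for those graphs. Chen, Little, and Narayan (2025), cited below as CLN, measure the largest dihedral angle along paths of simplices. Their analysis has two parts. Statistically, the edge length $e$ must exceed the noise level $\tau$, and the simplex graph is assumed to be connected. Computationally, the number $B$ of neighbors is treated as a constant, with default value 25. The value of $B$ needed for connectivity is not determined there, nor, to our knowledge, in later work.

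The closest probabilistic results are of three kinds: (i) percolation and connectivity through shared faces, in Erdős–Rényi graphs (Bollobás and Riordan, 2009) and in geometric complexes (Iyer and Yogeshwaran, 2018; Hirsch and Valesin, 2022); (ii) connectivity of random annulus graphs (Galhotra et al., 2018); and (iii) random $s$-intersection graphs, in which vertices draw independent sets and are joined when they share $s$ elements (see Zhao et al., 2014). Models of the third kind predict our exponent. They do not prove it, since our neighborhoods are dependent, each point plays several roles, and the paths must obey shape and angle constraints.

Our contributions are (i) lower bounds on $B$ for $d\ge3$, including one that no choice of weights or denoising parameters can avoid; (ii) matching upper bounds, which give the within manifold estimate of CLN on curved manifolds without assuming connectivity; (iii) a proof that the obstruction is absent for $d=2$; and (iv) a modified construction of linear size.

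Section 2 gives the model and the idea behind the threshold, and Section 3 recalls the simplex graph. Section 4 states the main results, and Section 5 derives their computational consequences. Section 6 lists open questions. The proofs are in the appendices.

## 2. Problem Setup and Overview

Fix $2\le d<D$ and $\mathcal M=\mathcal M_1\cup\dots\cup\mathcal M_m\subset\mathbb R^D$. Let $T_j$ be the set of points within distance $\tau$ of $\mathcal M_j$, and let $T=\bigcup_jT_j$. The data $X=\{x_1,\dots,x_n\}$ are i.i.d. and uniform on $T$.

**Assumption 1 (Manifolds).** Each $\mathcal M_j$ is either a compact connected $C^2$ submanifold of dimension $d$ without boundary, or a convex body in a $d$-plane. Moreover, $\mathcal M_1$ is not contained in the union of the others.

No condition is placed on the angles or dimensions of the intersections.

**Assumption 2 (Scale).** The ratio $t=\tau/e\in(0,1]$ is fixed, and $e\le\min\{1,\min_j\operatorname{diam}(\mathcal M_j)/10\}$.

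The scale $e$ may be constant or may shrink with $n$. CLN recommend taking $e$ as small as the noise permits, with default $e=\sqrt2\,\tau$. Throughout, we write
$$N=ne^d,\qquad B_*=N^{\frac{d-1}{2d}},\qquad \lambda=(B/B_*)^{2d}=\frac{B^{2d}}{N^{d-1}}.$$
Thus $N$ is the order of the number of samples in a ball of radius $e$. All results except Theorem 1 also use the following.

**Assumption 3 (Small relative noise).** We have $t\le t_0$, $e\le e_0$, and $N\ge n^a$ for a fixed $a>0$. Here $t_0=t_0(d,D,q,r_0)$ and $e_0=e_0(\mathcal M,q,t)$ are sufficiently small, where $q,r_0$ are the shape parameters of Section 3.

Positive constants $c,C$ may depend on $\mathcal M,D,q,r_0,t,a$ and may change from line to line. The constant $C_0$, and those implied by $O(t)$, depend only on $d,q,r_0$. We always take $n$ large. "With high probability" means with probability tending to one.

The threshold comes from a birthday calculation. Two nearby points each select $B$ out of about $N$ points, so they have about $B^2/N$ common neighbors on average. Their simplices can share a face in two ways:

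- The two points have $d$ common neighbors. A given point has about $N(B^2/N)^d=\lambda$ such partners.
- The two points are neighbors and have $d-2$ common neighbors. A given point has about $B(B^2/N)^{d-2}$ such partners.

For $d=2$ the second mechanism is always available. For $d=3$ both mechanisms start at $B\asymp N^{1/3}$. For $d\ge4$ the first one starts earlier.

## 3. Methodology

### 3.1 Construction of Simplices

Each $x\in X$ selects its $B$ nearest sample points among those farther than $e$ from it. These are its *neighbors*. Our results also hold if this relation is symmetrized by taking the union. A *candidate simplex with center $x$* consists of $x$ and $d$ of its neighbors. A simplex may have several centers.

Fix $q,r_0\in(0,1)$, and let $V_0$ be the volume of the regular $d$-simplex with unit edges. Following the size and distortion assumption of CLN, we call a $d$-simplex in $\mathbb R^D$ *valid* if its edge lengths lie in $[e,e/q]$ and its volume is at least $r_0V_0e^d$. Let $S$ be the set of valid candidates. It increases with $B$.

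### 3.2 The Graph $\mathcal G_S$ and LAPD

Two simplices are *adjacent* if they share $d$ vertices. They then have a dihedral angle $\theta\in[0,\pi]$. The graph $\mathcal G_S$ has two versions. The first joins adjacent simplices with $\theta\ge\pi/2$ and gives the edge weight $\pi-\theta$. The second joins all adjacent simplices, with weight $\min\{\theta,\pi-\theta\}$. Every result below holds for both.

The LAPD between two simplices is the minimum, over paths joining them, of the largest weight on the path. It is infinite if there is no path. A simplex is *pure* for $\mathcal M_j$ if each vertex has its nearest point of $\mathcal M$ in $\mathcal M_j$. The quantity wLAPD is the largest LAPD between two pure simplices of the same manifold. The denoising step of CLN deletes some simplices from $S$, and this is all we need to know about it.

### 3.3 Stars

Let $\mathcal M_j^\circ$ be the set of points of $\mathcal M_j$ at distance at least $10e/q$ from its boundary. Let $T_j^\circ$ be the set of points within $\tau$ of $\mathcal M_j^\circ$. If there is no boundary, then $T_j^\circ=T_j$.

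The *$j$-star* of $x$ is the set of simplices of $S$ that have center $x$ and all vertices in $T_j$. A set $X_j\subset X\cap T_j^\circ$ is *coherent* if the $j$-stars of its points are nonempty and any two simplices in their union have LAPD at most $C_0\tau/e$.

## 4. Main Results

We begin with the lower bound. A set of simplices *covers* the data points that occur among its vertices.

**Theorem 1 (Fragmentation).** *Let $d\ge3$, let Assumptions 1 and 2 hold, and let $N\ge(\log n)^4$. With probability at least $1-C/n$, the following holds for all $B\le cB_*$. Every connected component of $\mathcal G_S$ has at most $C\log n$ centers and covers at most $CB_*\log n=o(\sqrt n)$ data points.*

*Proof.* See Appendix A. ∎

**Remark.** Deleting simplices cannot enlarge a component, so the conclusion persists after any denoising. In particular, for bounded $B$, the connectivity hypothesis in the gap theorem of CLN can hold only if almost all data points have been lost.

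**Remark.** The pseudo-code of CLN omits the volume test. For $d=3$ its default is $q=1/1.4$. Among four coplanar points, the largest distance is at least $\sqrt2$ times the smallest. By compactness the volume test then holds automatically for some $r_0$, so Theorem 1 applies to this default construction.

A further logarithmic factor is needed before all pure simplices can be joined.

**Theorem 2 (Infinite wLAPD).** *Let $d\ge3$ and let Assumptions 1–3 hold. With high probability, $\mathrm{wLAPD}=\infty$ for all $B$ with $d\le B\le cB_*(\log n)^{1/(2d)}$.*

*Proof.* See Appendix C. ∎

Both lower bounds are attained up to constants.

**Theorem 3 (Matching upper bounds).** *Let $d\ge3$, let Assumptions 1–3 hold, and let $CB_*\le B\le N/\log n$. There are coherent sets $X_1,\dots,X_m$ with the following properties.*

1. *With probability at least $1-C/n$, each $X_j$ has at least $cn$ points.*
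2. *The expected size of $(X\cap T_j^\circ)\setminus X_j$ is at most $n\exp(-c\lambda)+C/n$.*
3. *If $B\ge CB_*(\log n)^{1/(2d)}$, then with probability at least $1-C/n$ we have $X_j=X\cap T_j^\circ$ for all $j$. For manifolds without boundary, this gives $\mathrm{wLAPD}\le C_0\tau/e$.*

*Proof.* See Appendix D. The main geometric step is Lemma 10, which connects the simplices within a star. ∎

The restriction to $d\ge3$ is necessary.

**Theorem 4 (Surfaces).** *Let $d=2$ and let Assumptions 1–3 hold. The conclusion of Theorem 3(3) holds whenever $C\log n\le B\le N/\log n$.*

*Proof.* See Appendix D. ∎

## 5. Computational Complexity

### 5.1 The Annular Construction

**Corollary 5 (Number of simplices).** *Let $d\ge3$, let Assumptions 1–3 hold, and increase $B$ starting from $d$. With high probability, at the first value for which some component covers at least $\sqrt n$ points,*
$$|S|\asymp n\,(n\tau^d)^{(d-1)/2}.$$
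*If the manifolds have no boundary, then with high probability, at the first value for which wLAPD is finite,*
$$|S|\asymp n\,(n\tau^d)^{(d-1)/2}\sqrt{\log n}.$$

*Proof.* Theorems 1–3 place the two values between constant multiples of $B_*$ and of $B_*(\log n)^{1/(2d)}$, respectively. At the endpoints of these ranges, Lemma 11 gives $|S|\asymp nB^d$. The claim follows since $|S|$ increases with $B$. ∎

At a fixed noise level, the construction therefore needs order $n^2$ simplices for $d=3$ and order $n^3$ for $d=5$, even if $B$ is tuned to the data. Without Assumption 3, Theorem 1 gives the lower bound $cnN^{(d-1)/2}$ for the number of candidates, which is at least $n\binom Bd/(d+1)$.

This does not conflict with the experiments of CLN. Their examples with $d\ge3$ have $n=6000$ and $\tau=0.05\sqrt3$. At the default scale this gives $N\approx11$ or less, which is smaller than $B=25$. The obstruction appears as more data are collected at the same noise level.

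### 5.2 A Landmark Construction

The cost disappears if nearby points coordinate their choices. Landmarks are a familiar way to do this (de Silva and Carlsson, 2004; Arias-Castro et al., 2017).

**Proposition 6 (Linear size).** *Let $d\ge2$ and let Assumptions 1–3 hold. There are constants $w,\gamma>0$ with the following property. Take a maximal $\gamma e$-separated subset of $X$ as landmarks. Redefine the neighbors of $x$ as the landmarks whose distance from $x$ lies in $[e,(1+w)e]$. Then $|S|\le Cn$, and with high probability every $X\cap T_j^\circ$ is coherent, using only $O(n)$ edges of $\mathcal G_S$.*

*Proof.* See Appendix E. ∎

## 6. Conclusion

For $d\ge3$, the annular construction of LAPD cannot both tolerate a fixed noise level and run in quasi-linear time. We have determined, up to constants, how many neighbors and simplices it needs.

Three questions remain. We have not identified the threshold constants. We have not treated $\tau/e\to0$. Finally, our upper bounds concern only distances within a manifold, so the between manifold LAPD of the landmark construction requires a separate analysis.

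## Appendix A. Proof of Theorem 1

In all appendices we measure lengths in units of $e$, so the tubes have radius $t$. Let $\nu$ be $n$ times the sampling distribution. In the original units $\operatorname{vol}(T)\asymp\tau^{D-d}$, so after rescaling $\nu$ has constant density of order $N$ on $T$. We write $\mathbb B(x,r)$ for a ball, and
$$A_w(x)=\{y:1\le|y-x|\le1+w\}$$
for a shell of width $w\le1$.

**Lemma 7 (Shells).**

*(a) For all $x$ we have $\nu(A_w(x))\le CNw$. For $x\in T$ we also have $\nu(A_w(x))\ge cNw$.*

*(b) Fix $p_1,\dots,p_k$ with $1\le k\le d$. The set of $z\in\bigcap_iA_w(p_i)$ such that $z,p_1,\dots,p_k$ are distinct vertices of some valid simplex has $\nu$-measure at most $CNw^k$.*

*(c) Let $C\log n\le B\le N/\log n$. There are widths $w_-,w_+\asymp B/N$ such that, with probability at least $1-n^{-3}$, every $x\in X$ satisfies*
$$X\cap A_{w_-}(x)\subset\{\text{neighbors of }x\}\subset A_{w_+}(x),\qquad |X\cap A_{w_+}(x)|\le CB.$$

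*Proof.* (a) The upper bound follows from the volume of a shell. If $x\in T_j$, then $\mathcal M_j$ has a point within distance $1$ of $x$ and a point at distance at least $5$. By connectedness it meets every sphere about $x$ with radius in $[1,2]$. Each such sphere therefore has a cap of radius $t$ in $T$. Integrate over the radius.

(b) Apply the coarea formula to $z\mapsto(|z-p_i|)_{i\le k}$. Its Jacobian is the $k$-volume spanned by the unit vectors $(z-p_i)/|z-p_i|$. On the given set, validity makes this at least $d!\,r_0V_0q^d$. The relevant fibers are $(D-k)$-spheres of bounded radius, and the image has measure at most $w^k$.

(c) By (a), we can choose the widths so that $\nu(A_{w_-}(x))\le B/2$ and $3B\le\nu(A_{w_+}(x))\le CB$ for all $x\in T$. Apply Chernoff's inequality and a union bound. Since membership in a shell is a symmetric relation, symmetrizing the neighbors preserves the conclusion. ∎

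Fix $w$, and write $x\sim y$ if $y\in A_w(x)$. A *link from $x$ to $x'\ne x$* is a set $G$ of other points, called *witnesses*, such that $x\sim g\sim x'$ for all $g\in G$ and one of the following holds:

- **Type 1:** $|G|=d$, and $G\cup\{x'\}$ is valid.
- **Type 2:** $|G|=d-2$, $x\sim x'$, and $G\cup\{x,x'\}$ is contained in the vertex set of some valid simplex of $\mathbb R^D$.

Take $w=w_+$, and work on the event of Lemma 7(c). Suppose that two simplices of $S$, with centers $x\ne x'$, have a common face $F$ with $d$ vertices. The simplices may be equal. If $F$ contains neither center, it is a link of type 1. Otherwise, one of the simplices contains $F$ and both centers, and $x\sim x'$. Any $d-2$ points of $F\setminus\{x,x'\}$ then form a link of type 2. Consequently, all centers of a component can be reached from any one of them by links in $X$.

For a fixed $x$, integrate first over $x'$ using Lemma 7(b), and then over the witnesses using Lemma 7(a). The expected number of links from $x$ is at most $C\Lambda$, where
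$$\Lambda=(Nw)^d\,Nw^d+(Nw)^{d-2}\,Nw^{d-1}.$$
For $w\asymp B/N$ and $d\ge3$,
$$\Lambda\le C\Big(\lambda+\lambda^{1-\frac3{2d}}N^{\frac{3-d}{2d}}\Big)\le C(\lambda+\sqrt\lambda).\tag{1}$$

**Proof of Theorem 1.** By monotonicity we may take $B=\lfloor cB_*\rfloor$, which is in the range of Lemma 7(c). Put $w=w_+$ and $s=\lceil3\log n\rceil$. Then $s\le Nw$, because $B_*\ge(\log n)^{4/3}$.

Links can reuse points, so we explore them in a way that makes the endpoint of every step new. Start an ordered list with one sample point, the root. At each step, take the first listed point $x$ that has a link in $X$ to an unlisted point $x'$. Append the unlisted witnesses of one such link, and then append $x'$. Stop when no such $x$ exists. The final list is closed under links, so it contains every point reachable from the root.

We bound the probability that $s$ steps occur. During these steps the list has at most $v=1+(d+1)s$ entries. A point with no link to an unlisted point never acquires one later. Hence the positions of the successive points $x$ form a nondecreasing sequence. There are at most $\binom{v+s-1}{s}\le2^{(d+2)s}$ such sequences.

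Fix one of them. For each step, also fix the type of the link and the positions of its previously listed witnesses. If there are $i$ such witnesses, there are at most $v^i$ choices for their positions.

We count tuples of distinct sample points realizing these choices by integrating in reverse order of appearance. The endpoint $x'$ contributes at most $CNw^d$ in type 1 and $CNw^{d-1}$ in type 2. These bounds hold wherever the earlier points lie. Each new witness contributes at most $CNw$. Summing over the choices at one step gives at most
$$C\sum_{i=0}^dv^i(Nw)^{d-i}Nw^d+C\sum_{i=0}^{d-2}v^i(Nw)^{d-2-i}Nw^{d-1}\le C\Lambda,$$
since $v\le CNw$.

Thus $s$ steps occur with probability at most $(C\Lambda)^s$. By (1), this is at most $n^{-3}$ when the constant in $B=\lfloor cB_*\rfloor$ is small enough. A union bound over roots shows that every component has at most $v$ centers. By Lemma 7(c), it covers at most $CBv$ points. ∎

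**Remark (Other rules based on distance).** Suppose instead that each pair $x,y$ is joined independently with probability $\varphi(|x-y|)$, where $\varphi$ is supported in $[1,1/q]$ and $\int\varphi\le w$. The coarea argument gives the same upper bounds with shell indicators replaced by $\varphi$. The constraints used in the exploration concern distinct pairs, so their probabilities multiply. Taking $w=cB_*/N$, we again find that every component has $O(\log n)$ centers. Sampling neighbors independently from a thick annulus therefore does not help.

## Appendix B. Supporting Results

From now on Assumption 3 holds. We fix $j$ and refer to $j$-stars simply as stars.

### B.1 Local Geometry

Call $x\in T_j$ *interior* if it is within distance $3$ of some $z\in\mathcal M_j^\circ$. Choose such a $z$. Let $L$ be the affine tangent plane at $z$, let $L_0$ be its direction space, and let $\Pi$ be the projection onto $L$.

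For small $e_0$, each point of $L$ in $\mathbb B(z,10/q)$ is within $t/4$ of $\mathcal M_j$, and each point of $\mathcal M_j$ in that ball is within $t/4$ of $L$. Hence all points of $T_j$ used below are within $5t/4$ of $L$. Also, a ball of radius $t/2$ about a point of $L\cap\mathbb B(z,10/q)$ lies in $T_j$.

Fix unit vectors $u_1^*,\dots,u_d^*\in\mathbb R^d$ whose pairwise inner products all equal a number slightly below $1/2$. We choose this number so that their pairwise distances lie in $(1,\min\{1/q,3/2\})$ and the *reference simplex* $\{0,u_1^*,\dots,u_d^*\}$ has volume strictly greater than $r_0V_0$.

The reflection of $0$ in the opposite face is $v^*=\frac2d\sum_iu_i^*$. Put $\ell=|v^*|\in(0,2)$. Two points $x,x'\in T_j^\circ$ form a *mirror pair* if $\big||x-x'|-\ell\big|\le5t$.

**Lemma 8 (Angles).** *Suppose that two adjacent valid simplices have all their vertices in $T_j$, that one vertex is interior, and that $\theta>\pi/2$. Then $\pi-\theta\le C_0t$.*

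*Proof.* A unit vector parallel to a valid simplex is a combination of its edges with bounded coefficients. Each edge has a component $O(t)$ normal to $L_0$. Both simplices are therefore within angle $O(t)$ of $L_0$, and hence of each other. Their largest principal angle is $\pi-\theta$. ∎

**Lemma 9 (Caps and common faces).** *Let $w$ be at most a small constant.*

*(a) Let $x$ be interior and let $u\in L_0$ be a unit vector. The cap $A_w(x)\cap T_j\cap\mathbb B(x+u,3t)$ has $\nu$-measure at least $cNw$.*

*(b) Every mirror pair $x,x'$ has disjoint sets $Y_1,\dots,Y_d\subset T_j\cap A_w(x)\cap A_w(x')$ with $\nu(Y_i)\asymp Nw^2$ and the following property. If $F=\{y_1,\dots,y_d\}$ with $y_i\in Y_i$, then $F\cup\{x\}$ and $F\cup\{x'\}$ are valid and meet at an angle $\theta>\pi/2$. Moreover, $1\le|y_i-y_l|\le3/2$ for $i\ne l$.*

*Each set in (a) and (b) contains a ball of radius $cw$.*

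*Proof.* (a) Put $\beta=|x-\Pi x|\le5t/4$. The point $y^0=\Pi x+\sqrt{1-\beta^2}\,u$ lies in $L$, is at distance $1$ from $x$, and is within $5t/2$ of $x+u$. The cap contains $A_w(x)\cap\mathbb B(y^0,t/2)$, which has the required properties.

(b) Define $\beta'$ from $x'$ using the same plane $L$. Place the reference configuration in $L$, with $0$ at $\Pi x$ and $v^*$ pointing toward $\Pi x'$. The triangle $0,v^*,u_i^*$ is nondegenerate, with sides $\ell,1,1$.

Replace these sides by $|\Pi x-\Pi x'|$, $\sqrt{1-\beta^2}$ and $\sqrt{1-\beta'^2}$, keeping the apex in the same half-plane. Each side changes by $O(t)$, so the apex moves by $O(t)$. Its new position $y_i^0\in L$ is at distance exactly $1$ from both $x$ and $x'$. Set
$$Y_i=\mathbb B(y_i^0,t/2)\cap A_w(x)\cap A_w(x').$$
On this ball, the gradients of the two distance functions make an angle bounded away from $0$ and $\pi$. The two functions therefore extend to uniformly bi-Lipschitz coordinates, which gives the measure estimate and the inscribed ball.

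The edges from $x$ and $x'$ to $F$ have lengths in $[1,1+w]$. The other required inequalities are strict for the reference simplex and its reflection, so they persist for small $t$. ∎

### B.2 Connectivity of Stars

**Lemma 10.** *There is $\delta=\delta(d,D,q,r_0)>0$ with the following property. Let $\mathcal N$ be a set of vectors with lengths in $[1,1+\delta]$, all within $\delta$ of a $d$-dimensional subspace $L_0$. Suppose that every unit vector of $L_0$ is within $\delta$ of a vector of $\mathcal N$. Then the valid simplices $\{0\}\cup F$ with $F\subset\mathcal N$ form a nonempty family, and this family is connected by adjacencies with $\theta>\pi/2$.*

*Proof.* Let $\mathcal K$ be the compact set of ordered $d$-tuples of unit vectors in $L_0$ that form a valid simplex with $0$. We regard the reference tuple $u^*$ as an element of $\mathcal K$.

A *move* replaces one vector so that its distances to the other vectors lie strictly between $1$ and $1/q$, and the new volume strictly exceeds $r_0V_0$. We first show that every $u\in\mathcal K$ can be taken to $u^*$ by finitely many moves, with every position replaced at least once.

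Let $\Gamma,\Gamma^*$ be the Gram matrices of $u,u^*$. Validity says that the off-diagonal entries lie in $[1-\frac1{2q^2},\frac12]$ and that $\det\Gamma\ge(d!\,r_0V_0)^2$.

Suppose that the determinant constraint is tight. Then $\det\Gamma<\det\Gamma^*$. By concavity, $\log\det$ has positive derivative at $\Gamma$ in the direction $\Gamma^*-\Gamma=\frac12\sum_iE_i$, where $E_i$ retains only row and column $i$ of $\Gamma^*-\Gamma$. Hence it has positive derivative in some direction $E_i$. A small step in that direction is realized by changing only $u_i$, and it is a move.

Once the volume constraint is strict, move each row in turn slightly toward the corresponding row of $\Gamma^*$. This leads into the open set $\mathcal K^\circ$ on which all these constraints are strict.

The Gram matrices of $\mathcal K^\circ$ form a convex set, again by concavity of $\log\det$. Therefore $\mathcal K^\circ$ has exactly two components, distinguished by orientation. Reflecting one vector in the span of the others is a move that changes the orientation. Within a connected open subset of a product of spheres, any two points are joined by finitely many changes of one coordinate. Thus we can reach $u^*$.

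We may also assume that each move crosses the hyperplane spanned by the unchanged vectors. If a move does not, first move to the reflection of the intended vector. All dihedral angles along the path are then $\pi$.

This finite path tolerates perturbations of some size $\rho(u)>0$, in the following sense. Start from any valid tuple within $\rho(u)$ of $u$. Replace each inserted vector by a vector within $\rho(u)$ of it that has length in $[1,1/q]$. Edges between original vectors are unchanged, and the remaining constraints were strict. Hence all simplices remain valid, and all angles exceed $\pi/2$.

Cover $\mathcal K$ by finitely many neighborhoods of radius $\rho(u)/2$, and let $\rho$ be the smallest of the corresponding values $\rho(u)$. By compactness, if $\delta\le\min\{\rho,1/q-1\}$ is small enough, every valid tuple from $\mathcal N$ is within $\rho/2$ of $\mathcal K$.

For each unit vector of $L_0$, fix a representative in $\mathcal N$ within distance $\delta$, and use these representatives in the perturbed paths. Every path ends at the same valid simplex, namely the one formed by $0$ and the representatives of $u_1^*,\dots,u_d^*$. ∎

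**Lemma 11.** *Let $C\log n\le B\le N/\log n$. With probability at least $1-Cn^{-2}$, the star of every interior sample point is nonempty and is connected by edges of weight at most $C_0t$. With the same probability, $|S|\asymp nB^d$.*

*Proof.* For each interior $x$, take a $t$-net of bounded size in the unit sphere of $L_0$, and add a copy of the reference vectors. By Lemma 9(a) with $w=w_-$ and Chernoff's inequality, each corresponding cap contains at least $cB$ sample points. These are neighbors of $x$ by Lemma 7(c).

Let $\mathcal N$ consist of the vectors $y-x$, where $y\in T_j$ is a neighbor of $x$. They lie within $5t/2$ of $L_0$, and every unit vector of $L_0$ is within $4t$ of one of them. Since $4t\le\delta$ and $w_+\to0$, Lemma 10 applies. Lemma 8 bounds the weights.

Choosing one point from each reference cap gives at least $cB^d$ valid simplices with center $x$. There are at least $cn$ interior sample points, and a simplex has at most $d+1$ centers. This gives the lower bound on $|S|$. Lemma 7(c) gives the upper bound. ∎

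### B.3 The Harris and Janson Inequalities

**Lemma 12.** *Let $\xi$ be a Poisson process with finite nonatomic intensity. Let $\mathcal H$ be a measurable family of nonempty sets of bounded size. Let $\Sigma$ be the expected number of members of $\mathcal H$ contained in $\xi$. Let $\bar\Sigma$ be the expected number of ordered pairs of such members that intersect, including equal pairs. Then*
$$\exp(-\Sigma)\le\mathbb P(\xi\text{ contains no member of }\mathcal H)\le\exp(-\Sigma^2/\bar\Sigma).$$

*Proof.* Consider first a random subset of a finite set, with elements retained independently with probability $p$. The upper bound is then Janson's inequality, and Harris's inequality gives the lower bound $\exp(-\Sigma/(1-p))$; see Janson et al. (2000, Section 2.2).

Now obtain $\xi$ by retaining, with probability $p$, the points of a Poisson process with $1/p$ times the intensity. Apply the finite inequalities conditionally on the larger process. As $p\to0$, the conditional quantities converge in probability to $\Sigma$ and $\bar\Sigma$, by the law of large numbers for U-statistics. ∎

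## Appendix C. Proof of Theorem 2

In the original units, fix a nonempty relatively open subset of $\mathcal M_1$ whose closure avoids the boundary and the other manifolds. Let $T'$ be its tube. Then $\nu(T')\ge cn$. For small $e_0$ we have $T'\subset T_1^\circ$, and every simplex of $S$ with a vertex in $T'$ is pure for $\mathcal M_1$.

We use the Efron–Stein inequality in the form $\operatorname{Var}f(X)\le\sum_i\mathbb E\big(f(X)-f(X\setminus\{x_i\})\big)^2$; see Boucheron et al. (2013, Theorem 3.1).

**The range $B\ge(\log n)^2$.** Let $\bar B=\lfloor cB_*(\log n)^{1/(2d)}\rfloor$. Define links using the width $w_+$ that corresponds to $\bar B$. Let $I$ count the points of $X\cap T'$ from which there is no link in $X$.

The points $x_2,\dots,x_n$ can be coupled to lie in a Poisson process of intensity $2\nu$, except with probability $\exp(-cn)$. By (1), if the constant in $\bar B$ is small, the expected number of links from a fixed point into this process is at most $(\log n)/(4d)$. Lemma 12 gives
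$$\mathbb EI\ge cn^{1-1/(4d)}.$$

Let $R_i$ count the points from which there is a link that uses $x_i$ as a witness or as its endpoint. Deleting $x_i$ changes $I$ by at most $1+R_i$. By (1),
$$\sum_i\mathbb ER_i\le Cn\Lambda\le Cn\log n.$$
A point counted by $R_i$ is within two $\sim$-steps of $x_i$. By Lemma 7(c), $\max_iR_i\le C\bar B^2$ outside an event of probability $n^{-3}$. On that event we use $R_i\le n$. Therefore
$$\operatorname{Var}I\le Cn\bar B^2\log n\le Cn^{2-1/d}(\log n)^2=o\big((\mathbb EI)^2\big).$$

With high probability, $I\ge2$. By Lemma 11, applied at $B=\lceil(\log n)^2\rceil$, each point counted by $I$ is the center of a pure simplex for every $B$ in the present range. For $B\le\bar B$, the component of that simplex has no other center. Hence $\mathrm{wLAPD}=\infty$.

**The range $d\le B<(\log n)^2$.** Let $J$ count the points $x\in X\cap T'$ such that $A_{1/N}(x)$ contains exactly $d$ sample points and these form a valid simplex with $x$. This simplex belongs to $S$ for every $B\ge d$.

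The shell has bounded $\nu$-measure, and by Lemma 9(a) each of its $d$ reference caps has measure at least $c$. Hence $\mathbb EJ\ge cn$. Deleting $x_i$ changes $J$ by at most $1+|X\cap A_{1/N}(x_i)|$, which has bounded second moment. Thus $\operatorname{Var}J\le Cn$.

With high probability, at least $cn$ points are therefore centers of pure simplices of $\mathcal M_1$. By Theorem 1, these simplices do not lie in one component. ∎

## Appendix D. Proofs of Theorems 3 and 4

We first connect most of a small subsample, and then attach the other points to it. A small subsample has few enough subsets to allow a union bound over all of them.

**Step 1: Bridges.** If $d\ge3$, put $k=d$ and $w=\min\{w_-,w_1\}$, where $N^{d+1}w_1^{2d}=(\log n)^2$. If $d=2$, put $k=1$ and $w=w_-$. In both cases set
$$\mu=Nw^2,\qquad\lambda'=N\mu^k.$$
For $d\ge3$ we have $\lambda'\asymp\min\{\lambda,(\log n)^2\}$, $\mu\le n^{-a/(2d)}$ and $Nw\ge n^{a/3}$. For $d=2$ we have $Nw\asymp B$ and $\lambda'\asymp B^2$.

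A *bridge* for a mirror pair is a set $\{y_1,\dots,y_k\}$ with $y_i\in Y_i$. We claim that, on the events of Lemmas 7(c) and 11, a bridge in $X$ between two sample points joins their stars by edges of weight at most $C_0t$. For $d\ge3$, this follows from Lemmas 8 and 9(b).

For $d=2$, the bridge is a single interior point, and it is a mutual neighbor of both ends. So it suffices to join the stars of two interior mutual neighbors $x,y$ with $y\in A_w(x)$. Their planes differ by an angle $O(t)$, since both approximate $\mathcal M_j$ near $y$. The vector $y-x$ is within $O(t)$ of a unit vector $u\in L_0$. Choose $u'\in L_0$ so that $(u,u')$ is a copy of the reference pair.

By the proof of Lemma 11, $x$ has a neighbor $p\in T_j$ within $O(t)$ of $x+u'$, and $y$ has a neighbor $p'\in T_j$ within $O(t)$ of $y-u'$. The triangles $\{x,y,p\}$ and $\{y,x,p'\}$ are valid and meet at an angle greater than $\pi/2$. Lemma 8 completes the proof of the claim.

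It is therefore enough to find large sets of sample points connected by bridges.

**Step 2: Cells.** Choose a maximal $t$-separated subset of $\mathcal M_j^\circ$. The *cells* are the open balls of radius $t/2$ about its points. They are disjoint subsets of $T_j^\circ$ with a common $\nu$-measure of order $N$, and their number is of order $e^{-d}$.

Call two cells *paired* if their centers $z,z'$ satisfy $\big||z-z'|-\ell\big|\le4t$. A point of the first and a point of the second then form a mirror pair.

The set $\mathcal M_j^\circ$ is connected and has large diameter. So for each $x\in T_j^\circ$, it contains a point at distance exactly $\ell$ from $x$. Hence some cell center $z$ satisfies
$$\big||x-z|-\ell\big|\le t.\tag{2}$$
It follows that any two cells whose centers are within $3t$ are paired with a common cell. The centers form a connected graph at range $3t$, so the graph of paired cells is connected.

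**Step 3: The subsample.** Split the sample into four blocks of size $\lfloor n/4\rfloor$. Let $Z$ consist of the first $\lceil\alpha n\rceil$ points of the first block, where $\alpha\in(0,1/5)$ will be fixed in Step 5. From each other block, take a Poisson number of points with mean $n/8$. Except with probability $\exp(-cn)$, this gives independent Poisson processes $\xi_2,\xi_3,\xi_4\subset X$ of intensity $\nu/8$.

Let $h=\alpha\nu(Q)\asymp\alpha N$, where $Q$ is any cell. With probability at least $1-n^{-2}$, the following hold, with constants $C,K$ independent of $\alpha$:

- **(Z1)** Every cell contains between $0.9h$ and $1.1h$ points of $Z$.
- **(Z2)** For every $y\in T$, we have $|Z\cap A_w(y)|\le C\alpha Nw$.
- **(Z3)** If $d\ge3$, then $|Z\cap A_w(y)\cap A_w(y')|\le K$ for all $y,y'\in T$ with $1\le|y-y'|\le3/2$.

Property (Z1) follows from Chernoff's inequality. For the other two, replace $y,y'$ by points of a $w$-net of $T$, which has size $n^{O(1)}$, and enlarge the shells to radii $[1-w,1+2w]$. Then (Z2) follows from Chernoff's inequality, since $\alpha Nw\ge C\log n$.

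In (Z3) the two spheres meet transversally, so the coarea formula bounds the mean count by $C\mu$. The probability of at least $K$ points is at most $(C\mu)^K$. Since $\mu\le n^{-a/(2d)}$, a large constant $K$ suffices for the union bound. We now condition on such a set $Z$.

**Step 4: Joining two sets.** Let $U'\subset Z$. Let $U$ be a subset of $Z$ or a single point. Suppose that every pair in $U\times U'$ is a mirror pair, and let $\mathcal H$ be the family of all their bridges.

Let $D_i$ bound the number of pairs $(x,x')\in U\times U'$ for which $A_w(x)\cap A_w(x')$ contains $i$ given points of a member of $\mathcal H$. By (Z2), we can take $D_1=C(\alpha Nw)^2$ when $U\subset Z$, and $D_1=C\alpha Nw$ when $U$ is a single point. By (Z3), we can take $D_i=K^2$ for $i\ge2$.

Apply Lemma 12 to one of the processes $\xi_l$. Each pair has an expected number of bridges of order $\mu^k$, and each bridge serves at most $D_k$ pairs. Hence
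$$\Sigma\ge c|U||U'|\mu^k/D_k.$$
A second bridge that meets a given one in exactly $i$ specified points serves one of at most $D_i$ pairs. For each of these pairs, its other $k-i$ points lie in a set of measure at most $C\mu$. Hence
$$\bar\Sigma\le\Sigma\Big(1+C\sum_{i=1}^{k-1}D_i\mu^{k-i}\Big).$$
For $k=1$ the sum is empty. For $k=d$, the number $D_k$ and the terms with $i\ge2$ are bounded. In both cases,
$$\mathbb P(\text{no bridge from }U\text{ to }U')\le\exp\big(-c|U||U'|\min\{\mu^k,\mu/D_1\}\big).$$
In particular, if $|U'|\ge h/10$, this probability is at most
$$\exp\big(-c_1N\min\{\alpha^2\lambda',1\}\big)\quad\text{when }U\subset Z,\ |U|\ge h/10,\tag{3}$$
$$\exp\big(-c_1\min\{\alpha\lambda',Nw\}\big)\quad\text{when }|U|=1.\tag{4}$$
The constant $c_1>0$ does not depend on $\alpha$.

**Step 5: A giant component.** For two paired cells $Q,Q'$, there are at most $2^{2.2h}\le\exp(C\alpha N)$ choices of $U\subset Z\cap Q$ and $U'\subset Z\cap Q'$. Fix $\alpha$ so that $C\alpha\le c_1/2$. Then take the constant in the lower bound on $B$ large enough that $\lambda'\ge\alpha^{-2}$.

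By (3) and a union bound, the following holds with probability at least $1-Cn^2\exp(-c_1N/2)$. For all paired cells, any such $U,U'$ of size at least $h/10$ are joined by a bridge in $\xi_2$.

Consider the resulting bipartite graph on $Z\cap Q$ and $Z\cap Q'$. Some component has at least $h/10$ points in $Q$. Otherwise, some union of components would have between $h/10$ and $h/5$ points in $Q$. This union and its complement would both have at least $h/10$ points in $Q$, and one of them would have at least $h/10$ points in $Q'$. A bridge would then join the union to its complement, which is impossible.

Such a component misses fewer than $h/10$ points of $Z\cap Q'$, and consequently fewer than $h/10$ points of $Z\cap Q$. By (Z1), it contains at least $0.8h$ points of each cell, which is more than half. Components obtained from two pairs with a common cell therefore overlap.

By Step 2, a single bridge-connected set $Z^*\subset Z$ has at least $0.8h$ points in every cell. In particular, $|Z^*|\ge cn$.

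**Step 6: Attaching the other points.** Let $X_j$ consist of $Z^*$ and all points of $X\cap T_j^\circ$ that have a bridge in $X$ to $Z^*$. If any of the preceding events fails, set $X_j=\emptyset$. This has probability $O(n^{-2})$. By Step 1, $X_j$ is coherent, which proves Theorem 3(1).

Fix $i$, and condition on $Z$, $\xi_2$ and $x_i\in T_j^\circ$. At least one of $\xi_3,\xi_4$ is independent of these variables. By (2), $x_i$ forms a mirror pair with every point of some cell $Q$. Apply (4) with $U=\{x_i\}$ and $U'=Z^*\cap Q$, and sum over $i$. This gives
$$\mathbb E\big|(X\cap T_j^\circ)\setminus X_j\big|\le n\exp\big(-c\min\{\lambda',Nw\}\big)+C/n.$$

For $d\ge3$, the right side is at most $n\exp(-c\lambda)+C/n$. This proves part (2), and Markov's inequality gives part (3). The statement about wLAPD follows because a pure simplex of $\mathcal M_j$ has all its vertices in $T_j$, and so belongs to a star.

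For $d=2$, the right side is at most $n\exp(-cB)+C/n$. This proves Theorem 4. ∎

## Appendix E. Proof of Proposition 6

Fix a constant $w\le\delta$ that is small enough for Lemma 9. Choose $\gamma$ so that every cap, every set $Y_i$ and every cell contains a ball of radius $2\gamma$.

With high probability, every ball of radius $\gamma$ contained in $T$ contains a sample point. This follows from a union bound over a net, since $N\ge n^a$. By maximality of the landmark set, every cap, every $Y_i$ and every cell then contains a landmark.

Lemmas 8 and 10 show that every star with center in $T_j^\circ$ is nonempty and connected at level $C_0t$. By Lemma 9(b), the stars of any mirror pair of sample points share a face made of landmarks, and Lemma 8 bounds the weight. Step 2 of Appendix D now connects the landmarks in all cells, and (2) attaches every other point of $X\cap T_j^\circ$.

By packing, each point has a bounded number of neighbors, so $|S|\le Cn$. The paths above use only edges within a star and edges incident to a simplex centered at a landmark. Each face lies in a bounded number of simplices centered at landmarks. Hence there are $O(n)$ such edges. ∎
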